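# Exact penalty and sharp DC decompositions in polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S\subset\mathbb R^n$ be a nonempty set defined by $m$ non-strict polynomial inequalities of degree at most $d$. We prove that the distance to $S$ is a difference of two convex functions with Lipschitz constants at most $C_n(md)^n$. The bound is independent of the coefficients and needs no constraint qualification. It gives an exact DC penalty whose threshold is the Lipschitz constant of the objective. For fixed $n$ and $d\ge2$, no DC penalty with this threshold has a better worst-case order. We also obtain the sharp order $Ld^{n+1}$ for $L$-Lipschitz functions on $\mathbb R^n$ whose graph lies in an algebraic hypersurface of degree $d$, and a corresponding bound for optimal values of penalized polynomial programs. The decompositions come from a duality argument and are not constructive.

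**Keywords** DC programming · Exact penalty · Error bounds · Polynomial programming · Distance function · Bézout's theorem

**Mathematics Subject Classification** 90C26 · 90C23 · 26B25 · 14P10

## 1 Introduction

This paper deals with the program

$$\min\{f(x):x\in S\},\qquad S=\bigcup_{I\in\mathcal I}\{x\in\mathbb R^n:\ q_i(x)\le0\ \ (i\in I)\}.\tag{$P$}$$

Here $q_1,\dots,q_m$ are polynomials of degree at most $d$, with $m,d\ge1$, and $\mathcal I$ is a family of subsets of $\{1,\dots,m\}$. A nonempty set of this form is said to be *of type $(m,d)$*. Equations, binary variables, complementarity conditions and disjunctions can all be written in this way.

Given a closed convex set $K\supset S$ and a function $p\ge0$ vanishing exactly on $S$, the penalized problem is

$$\min\{f(x)+\tau p(x):x\in K\}.\tag{$P_\tau$}$$

The penalty is *exact with threshold $\tau_0$* if $(P)$ and $(P_\tau)$ share their optimal value and their solutions for every $\tau>\tau_0$.

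Le Thi, Pham Dinh and Ngai [9] sought exact penalties that are differences of convex (DC) functions, so that $(P_\tau)$ becomes a DC program. They obtained them for concave constraints over polytopes and for DC constraints satisfying a Slater-type condition; see also [10]. For general subanalytic data, Luo et al. [12] use a power $r^\gamma$ of the constraint residual $r$. It is pointed out in [9] that $\gamma$ is unknown and that this penalty has no structure to exploit.

For polynomial data, explicit exponents are now available [3,11], but they must be very small. The system $x_{i+1}=x_i^d$ $(i<n)$, $x_n^d=0$ admits no error bound with $\gamma>d^{-n}$. Moreover, $r^\gamma$ is usually not locally Lipschitz, and then it is not a difference of finite convex functions.

We ask how large the convex components of an exact DC penalty have to be. For $f:\mathbb R^n\to\mathbb R$, put

$$\kappa(f)=\inf\big\{\max(\operatorname{Lip}g,\operatorname{Lip}h):\ f=g-h,\ \ g,h:\mathbb R^n\to\mathbb R\text{ convex}\big\}\in[0,+\infty].$$

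Rescaling $p$ trades its threshold against $\kappa(p)$, so we normalize the threshold to be $\operatorname{Lip}f$. The distance $d(\cdot,S)$ is exact with this threshold [4,9].

The square of a distance function is always DC, but the distance itself need not be [2]. Pokorný and Zajíček [15,16] characterized the closed planar sets with DC distance function and treated several classes in higher dimension. DC decompositions are also known for $C^2$ functions [7], for polynomials with polynomial components [1], and for certain value functions of quadratic programs [14]. A seminorm like $\kappa$ is used in regression [17]. These works do not bound $\kappa$ for distance functions or algebraic functions in terms of the degree alone.

We prove three such bounds, with constants depending only on the dimensions.

1. If $S\subset\mathbb R^n$ is of type $(m,d)$, then $\kappa(d(\cdot,S))\le C(md)^n$.
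2. If $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz and $P(x,f(x))\equiv0$ for a nonzero polynomial $P$ of degree at most $d$, then $\kappa(f)\le CLd^{n+1}$.
3. Let $S\subset\mathbb R^N$ be of type $(m,d)$, and let $R$ and $G$ be polynomial of degree at most $d$. If $\alpha_\tau(x)=\inf_{z\in S}\{R(z)+\tau\|G(z)-x\|\}$ is finite, then $\kappa(\alpha_\tau)\le C\tau(md)^N$.

In fixed dimension and for $d\ge2$, each order is attained. The first cannot be improved by any other DC penalty with the same threshold. Thus the Bézout number, which enters the *exponent* of a residual penalty, enters only the *constant* of a DC penalty.

The proof bounds integrals of second derivatives by counting solutions of polynomial systems, an idea familiar from tame integral geometry [18]. One step uses a signed sum of critical values of the $\ell_1$ distance. This is a variant of the Euler–Bessel transform of Ghrist and Robinson [6], and we study it through a KKT map of the kind introduced by Kojima [8].

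Section 2 contains the main estimate. Section 3 derives the upper and lower bounds on $\kappa$, and Section 4 applies them to exact penalty.

## 2 Curvature bounds for algebraic functions

Vectors carry the Euclidean norm, and matrices carry the trace inner product and its norm. The standard basis vectors are $e_i$, and we write $x=(x',x_n)$.

The Arzelà–Ascoli theorem, with the normalization $h(0)=0$, shows that a finite $\kappa(f)$ is attained and that

$$\kappa(f)\le\liminf_j\kappa(f_j)\quad\text{whenever }f_j\to f\text{ pointwise.}\tag{1}$$

### 2.1 A dual test for DC decompositions

A *test field* is a compactly supported $C^\infty$ map $\sigma$ from $\mathbb R^n$ to the symmetric positive semidefinite $n\times n$ matrices. Set

$$\mathcal D\sigma=\sum_{i,j}\partial_i\partial_j\sigma_{ij},\qquad[\sigma]=\sup\Big\{\int\varphi\,\mathcal D\sigma\,dx:\ \operatorname{Lip}\varphi\le1\Big\}.$$

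The supremum is finite because $\mathcal D\sigma$ has compact support and integral zero.

**Lemma 1** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz and let $L\ge0$. If*

$$\int f\,\mathcal D\sigma_1\,dx\le L\,[\sigma_1+\sigma_2]$$

*for all test fields $\sigma_1,\sigma_2$, then $\kappa(f)\le L+\operatorname{Lip}f$.*

*Proof* Let $\mathcal L$ be the set of $L$-Lipschitz functions vanishing at $0$. It is convex, and compact for locally uniform convergence. The continuous affine functions

$$g\mapsto\int(g-f)\,\mathcal D\sigma_1\,dx+\int g\,\mathcal D\sigma_2\,dx$$

form a convex cone, and by hypothesis each has a nonnegative maximum on $\mathcal L$.

Any finitely many of them are simultaneously nonnegative at some point of $\mathcal L$. Otherwise, separating their joint range from the nonnegative orthant would give a member of the cone that is negative on all of $\mathcal L$. By compactness, some $g\in\mathcal L$ makes all of them nonnegative. Then $g$ and $g-f$ have positive semidefinite distributional Hessians, so both are convex. □

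For symmetric matrices $A\succeq0$ and $H$, define

$$|H|_A=\inf\{\langle A,Y\rangle:\ Y\succeq H,\ Y\succeq-H\}.$$

Every admissible $Y$ is positive semidefinite. The quantity $|H|_A$ is a seminorm in $H$, is nondecreasing in $A$, and is jointly upper semicontinuous. Also $|\langle A,H\rangle|\le|H|_A$, with equality when $H$ is semidefinite.

For $n\ge2$, the *marginal* of a test field is the test field on $\mathbb R^{n-1}$ given by

$$\hat\sigma_{ij}(x')=\int\sigma_{ij}(x',t)\,dt\qquad(i,j<n).$$

A matrix with zero last row and column is identified with its upper left block. For any such constant symmetric matrix $H$,

$$[\hat\sigma]\le[\sigma],\qquad\int|H|_{\sigma(x',t)}\,dt\le|H|_{\hat\sigma(x')}.\tag{2}$$

The first inequality follows from $\mathcal D\hat\sigma=\int\mathcal D\sigma\,dx_n$. For the second, extend an admissible $(n-1)\times(n-1)$ matrix $Y$ by zeros and integrate $\langle\sigma,Y\rangle$.

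### 2.2 Sheet spaces

Fix integers $N,d\ge1$ and a block of variables $z\in\mathbb R^N$. A polynomial in $z$ and further variables has *size at most $k$* if its degree in $z$ is at most $kd$ and its degree in the other variables is at most $k$.

We use the following case of the multihomogeneous Bézout theorem [13].

**(B)** *A system of $M$ polynomial equations of size at most $k$, in $M$ unknowns that include $z$, has at most $\binom MNk^Md^N$ solutions with invertible Jacobian matrix.*

A *sheet space* over $\mathbb R^n$ is a set

$$V=\{(x,y)\in\mathbb R^n\times\mathbb R^M:\ F(x,y)=0,\ \Delta(x,y)\ne0\},$$

where $F=(F_1,\dots,F_M)$ and $\Delta$ are polynomial, $z$ is part of $y$, and $D_yF$ is invertible on $V$. It has size at most $k$ if $M\le k$ and all these polynomials have size at most $k$.

A *rational function on $V$* of size at most $k$ is a quotient of two polynomials of size at most $k$ whose denominator has no zero on $V$.

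Locally $V$ is the graph of a smooth map $y(x)$, called a sheet. The symbols $\partial_iu$, $\nabla u$ and $Du$ refer to differentiation along sheets:

$$Du=D_xu-D_yu\,(D_yF)^{-1}D_xF.$$

For a Borel set $E\subset V$ and a Borel function $\psi\ge0$, write

$$\int_E\psi=\int_{\mathbb R^n}\ \sum_{y:\,(x,y)\in E}\psi(x,y)\,dx.$$

In the rest of this section, $C$ denotes constants depending only on $n$ and $k$, and *bounded size* means size at most such a constant. Sums, products and derivatives along sheets preserve bounded size. So does division, after the zeros of the divisor have been removed by multiplying $\Delta$ by its numerator. Size places no restriction on coefficients.

**Theorem 1** *Let $V$ be a sheet space over $\mathbb R^n$ of size at most $k$. Let $U:V\to\mathbb R^l$ and $B:V\to\mathbb R^{n\times l}$, with $l\le k$, have rational entries of size at most $k$. Suppose that $H=B\,DU$ is symmetric at every point of $V$, and put $E=\{\|U\|\le k,\ \|B\|\le k\}$. Then every test field satisfies*

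$$\int_E|H|_\sigma\le C\,d^N[\sigma].\tag{3}$$

### 2.3 Proof of the main estimate

We argue by induction on $n$, for all $k$ simultaneously. Fix $n\ge1$ and, if $n\ge2$, assume Theorem 1 over $\mathbb R^{n-1}$. We first treat two special situations.

**Lemma 2** *Estimate (3) holds if, in addition, $He_i=0$ on $V$ for some $i$.*

*Proof* After permuting coordinates, $i=n$. If $n=1$ then $H=0$, so let $n\ge2$. For $\varepsilon>0$, put

$$\chi=1-\frac{\|U\|^2+\|B\|^2}{8k^2}-\varepsilon\big(\|x\|^2+\|y\|^2+\Delta^{-2}\big),\qquad A=\chi B,\qquad\tilde H=\chi H=A\,DU.$$

The set $\{\chi\ge0\}$ is a compact subset of $V$, on which $\|U\|,\|A\|\le3k$. At each point of $E$ we have $\chi\ge1/2$ for small $\varepsilon$. By Fatou's lemma it suffices to bound $\int_{\{\chi>0\}}|\tilde H|_\sigma$ independently of $\varepsilon$.

Fix $x'$. The part of $\{\chi>0\}$ above $x'$ is a one-dimensional manifold with local coordinate $x_n$. Each of its components is therefore an arc, parametrized by $x_n$ in a bounded open interval $(t_0,t_1)$. Cluster points at either end lie in $\{\chi=0\}$, so

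$$\tilde H(t)=\int_{t_0}^t\partial_n\tilde H(s)\,ds.$$

The triangle inequality and (2) give

$$\int_{t_0}^{t_1}|\tilde H(t)|_{\sigma(x',t)}\,dt\le\int_{t_0}^{t_1}|\partial_n\tilde H(s)|_{\hat\sigma(x')}\,ds.$$

Summing over the arcs and integrating in $x'$, we obtain

$$\int_{\{\chi>0\}}|\tilde H|_\sigma\le\int_{\{\chi>0\}}|\partial_n\tilde H|_{\hat\sigma}.\tag{4}$$

Since $\tilde H_{in}=0$, the second derivatives of $U$ cancel in $\partial_n\tilde H$:

$$\partial_n\tilde H_{ij}=\partial_n\tilde H_{ij}-\partial_j\tilde H_{in}=\sum_r\big(\partial_nA_{ir}\,\partial_jU_r-\partial_nU_r\,\partial_jA_{ir}\big).$$

Let $W$ list the entries of $U$ and $A$. Then $\partial_n\tilde H=\Gamma\,DW$, where every entry of $\Gamma$ is zero or, up to sign, an entry of $\partial_nW$. In particular, points with $\partial_nW=0$ contribute nothing to the right side of (4).

For an entry $\omega$ of $W$, let $E_\omega$ be the part of $\{\chi>0\}$ where $|\partial_n\omega|=\|\partial_nW\|_\infty>0$. For $s\in\mathbb R$, the set

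$$V^s=\{(x,y)\in V:\ \omega=s,\ \partial_n\omega\ne0\}$$

is a sheet space of bounded size over $\mathbb R^{n-1}$, with fibre variables $(x_n,y)$. Changing variables from $(x',x_n)$ to $(x',\omega)$ gives

$$\int_{E_\omega}|\partial_n\tilde H|_{\hat\sigma}=\int_{-3k}^{3k}\Big(\int_{E_\omega\cap V^s}\Big|\frac{\partial_n\tilde H}{\partial_n\omega}\Big|_{\hat\sigma}\Big)\,ds.\tag{5}$$

Differentiation along the sheets of $V^s$ is given by the operators $\partial_j-(\partial_j\omega/\partial_n\omega)\partial_n$, $j<n$. Denote it by $D'$, and let $\Gamma'$ consist of the first $n-1$ rows of $\Gamma$. Because $\Gamma\,\partial_nW=(\partial_n\tilde H)e_n=0$, the symmetric matrix on the right of (5) equals

$$(\Gamma'/\partial_n\omega)\,D'W\quad\text{on }V^s.$$

Both $W$ and $\Gamma'/\partial_n\omega$ have bounded size, and their norms are at most $C$ on $E_\omega$. By the induction hypothesis and (2), the inner integral in (5) is at most $Cd^N[\sigma]$. Summing over $\omega$ finishes the proof. □

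For $\eta\in\mathbb R^n$, put $\Lambda_\sigma(\eta)=\langle\sigma\eta,\eta\rangle/\|\eta\|$, with $\Lambda_\sigma(0)=0$. This function is continuous, and $\Lambda_\sigma(t\eta)=|t|\Lambda_\sigma(\eta)$.

**Lemma 3** *If $V$ is a sheet space over $\mathbb R^n$ and $u$ is a rational function on $V$, both of size at most $k$, then*

$$\int_{\{|u|\le k\}}\Lambda_\sigma(\nabla u)\le C\,d^N[\sigma].$$

*Proof* We write $\vartheta_\delta$ for a smooth probability density supported in the ball $B(0,\delta)$ of the relevant Euclidean space.

*Step 1: an integral inequality.* Put $r=n+M$, $\zeta=(x,y)\in\mathbb R^r$ and $\pi\zeta=x$. Let $Q:\mathbb R^r\to\mathbb R^{M+1}$ be any polynomial map of bounded size. Let $A(\zeta)$ be the $(r+1)\times r$ Jacobian matrix of $(\pi,Q)$, and let $A^{(j)}$ be $A$ without row $j$. Define

$$c_j=(-1)^j\det A^{(j)},\qquad c=(c_1,\dots,c_{r+1}),\qquad\bar c=(c_1,\dots,c_n).$$

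Then $A^Tc=0$. We claim that every smooth compactly supported $\rho\ge0$ on $\mathbb R^{M+1}$ satisfies

$$\int_{\mathbb R^r}\rho(Q(\zeta))\,\Lambda_{\sigma(\pi\zeta)}(\bar c(\zeta))\,d\zeta\le Cd^N[\sigma]\int\rho.\tag{6}$$

By Fatou's lemma, it suffices to prove (6) for arbitrarily small perturbations of $Q$ of bounded size. Adding a small linear map, we arrange that

$$c_i(0)\ne0\qquad(i=1,\dots,n).\tag{7}$$

Replacing $Q_1$ by $Q_1+\varepsilon(Q_1^2+\|\zeta\|^2)$, with $\varepsilon>0$ small, preserves (7) and makes $Q$ proper.

The regular values of $Q$ now form an open set $O$, whose complement is null by Sard's theorem. The map $Q$ is a submersion wherever $\bar c\ne0$, so the preimage of this complement contributes nothing to (6). By monotone convergence, we may assume that $\operatorname{supp}\rho\subset O$ and $\int\rho=1$.

*Step 2: a signed sum of critical values.* For $v\in\mathbb R^n$, let $\xi=\xi(v)$ be its projection onto $[-1,1]^n$. Fix $\delta>0$. On the space of triples $(\zeta,v,\mu)\in\mathbb R^r\times\mathbb R^n\times\mathbb R^{M+1}$, define the map $\Phi=(a,X,b)$ and the function $\Psi$ by

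$$a=\pi^T\xi+DQ(\zeta)^T\mu-\delta\zeta,\qquad X=\pi\zeta+v-\xi,\qquad b=Q(\zeta),$$

$$\Psi=\langle\xi,v-\xi\rangle+\langle a,\zeta\rangle+\tfrac\delta2\|\zeta\|^2.$$

Here $DQ$ is the ordinary Jacobian matrix. The fibres of $\Phi$ describe the KKT points of $\|X-\pi\zeta\|_1+\langle a,\zeta\rangle+\frac\delta2\|\zeta\|^2$ on $\{Q=b\}$, and $\Psi$ is the critical value.

The hyperplanes $v_i=\pm1$ cut the space into $3^n$ open *cells*. On each cell, $\xi$, $\Phi$ and $\Psi$ are polynomial of bounded size. For each $i$, either $\xi_i$ is constant on the cell or $v_i-\xi_i=0$ there. Hence

$$d\Psi=\langle\xi,dX\rangle+\langle\zeta,da\rangle+\langle\mu,db\rangle.\tag{8}$$

Let $J$ be the Jacobian determinant of $\Phi$. Let $J_j\psi$ be the Jacobian determinant obtained when the component $X_j$ is replaced by a function $\psi$. By (8), $J_i\Psi=\xi_iJ$.

Put $w=\vartheta_\delta(a)\rho(b)$, and let $\varphi\in C_c^\infty(\mathbb R^n)$. The function $w\,\varphi(X)$ has compact support. Indeed, on its support $\zeta$ lies in a compact set on which $DQ$ is surjective, so the bound on $a$ bounds $\mu$, and the bound on $X$ bounds $v$.

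The Jacobian determinant of a locally Lipschitz map with one compactly supported component has integral zero, by mollification and Stokes' theorem. Apply this to $J_j(w\,\varphi(X)\psi)$, where $\psi$ is locally Lipschitz. Since $J_jw=0$, we obtain

$$\int w\,\partial_j\varphi(X)\,\psi\,J=-\int w\,\varphi(X)\,J_j\psi.\tag{9}$$

Define a distribution $\mathcal F$ on $\mathbb R^n$ by $\langle\mathcal F,\varphi\rangle=\int w\,\varphi(X)\Psi J$. By (9),

$$\langle\partial_i\mathcal F,\varphi\rangle=\int w\,\varphi(X)\,\xi_iJ.$$

On each cell, the area formula [5, Sect. 3.3] and (B) bound this integral in absolute value by $Cd^N\int|\varphi|$. Thus $\mathcal F$ is a Lipschitz function with constant at most $Cd^N$. A second application of (9) yields

$$\Big|\int w\sum_{i,j}\sigma_{ij}(X)\,J_j\xi_i\Big|=\Big|\int\mathcal F\,\mathcal D\sigma\,dx\Big|\le Cd^N[\sigma].\tag{10}$$

*Step 3: the outer cells.* Consider a cell on which $I=\{i:|v_i|<1\}$ is not all of $\{1,\dots,n\}$. We first check that $J\ne0$ at the points of this cell with $\zeta=0$ and $\mu=0$.

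A vector $(\dot\zeta,\dot v,\dot\mu)$ in the kernel of the derivative of $\Phi$ satisfies

$$DQ\,\dot\zeta=0,\qquad\dot\zeta_i=0\ \ (i\in I),\qquad\delta\dot\zeta=\sum_{i\in I}\dot v_ie_i+DQ^T\dot\mu.$$

Taking the inner product with $\dot\zeta$ gives $\dot\zeta=0$. Condition (7) then gives $\dot\mu=0$ and $\dot v_i=0$ for $i\in I$. The remaining $\dot v_i$ vanish because $\dot X=0$. Therefore $J$ is a nonzero polynomial on the cell, and it vanishes only on a null set.

Extend $\Phi,\Psi,\xi$ polynomially from this cell; identity (8) persists. For fixed $(a,b)$, the conditions

$$\Phi(\zeta,v,\mu)=(a,X,b),\qquad J\ne0$$

define a sheet space $V_{a,b}$ of bounded size over the $X$-space. Along its sheets, $\nabla\Psi=\xi$ by (8), and $\partial_j\xi_i=J_j\xi_i/J$ by Cramer's rule. So $D\xi$ is symmetric, and it has a zero row because some $\xi_i$ is constant.

Lemma 2 applies with $U=\xi$ and $B$ the identity matrix. By the area formula, the contribution of this cell to (10) is at most, in absolute value,

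$$\iint\vartheta_\delta(a)\rho(b)\Big(\int_{V_{a,b}\cap\{\|\xi\|\le\sqrt n\}}|D\xi|_\sigma\Big)\,da\,db\le Cd^N[\sigma].$$

*Step 4: the central cell.* On the cell $\|v\|_\infty<1$ we have $\xi=v$ and $X=\pi\zeta$. With $\lambda=(v,\mu)$, we also have $a=A^T\lambda-\delta\zeta$. The Jacobian matrix of $\Phi$ has the form

$$\begin{pmatrix}*&A^T\\A&0\end{pmatrix}.$$

Expanding $J_j\xi_i$ along the replaced row gives

$$J_j\xi_i=(-1)^{i+j}\det\begin{pmatrix}*&(A^{(i)})^T\\A^{(j)}&0\end{pmatrix}=(-1)^rc_ic_j.$$

The integrand in (10) therefore has constant sign on this cell. Combining (10) with Step 3, we obtain

$$\int\rho(Q(\zeta))\,\langle\sigma\bar c,\bar c\rangle\,m_\delta(\zeta)\,d\zeta\le Cd^N[\sigma],\qquad m_\delta(\zeta)=\int_{\|v\|_\infty<1}\vartheta_\delta(A^T\lambda-\delta\zeta)\,d\lambda.$$

Fix $\zeta$ with $\bar c\ne0$, and choose $i\le n$ with $|c_i|=\|\bar c\|_\infty$. The affine map $\lambda\mapsto(a,\lambda_i)$ has determinant $\pm c_i$. If $\|a\|\le\delta$ and $|\lambda_i|\le1/2$, then $\lambda=\lambda_ic/c_i+O(\delta)$, so $\|v\|_\infty<1$ for small $\delta$. Consequently,

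$$m_\delta(\zeta)\ge1/|c_i|\ge1/\|\bar c\|\quad\text{for all small }\delta.$$

Fatou's lemma proves (6).

*Step 5: conclusion.* Write $u=u_1/u_2$. By adjoining a fibre variable $s$ and the equation $u_2s=u_1$, we may assume that $u$ is a polynomial. Take $Q=(F,u)$.

Where $D_yF$ is invertible, the relations $A^Tc=0$ and $c_{r+1}=\pm\det D_yF$ give

$$\bar c=\pm(\det D_yF)\,\nabla u,$$

with the gradient taken along the level sets of $F$. Choose a smooth compactly supported $\rho_0\ge0$ that equals $1$ on $[-k,k]$ and has integral at most $2k+1$. By (6),

$$\iint_{\det D_yF\ne0}\vartheta_\delta(F)\,\rho_0(u)\,\Lambda_\sigma(\nabla u)\,|\det D_yF|\,dy\,dx\le Cd^N[\sigma].$$

Fix $x$. By the inverse function theorem, the lower limit of the inner integral as $\delta\to0$ is at least the sum of $\rho_0(u)\Lambda_\sigma(\nabla u)$ over the points of $V$ above $x$. Fatou's lemma completes the proof. □

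*Proof of Theorem 1* Points with $DU=0$ contribute nothing. Cover the rest of $E$ by $nl$ sets, according to which entry of $DU$ has the largest absolute value. After relabelling, it suffices to treat the set $E'$ where this entry is $a=\partial_nu$, with $u=U_1$.

Remove the zeros of $a$ from $V$, and define

$$\ell=\nabla u/a,\qquad T=I_n-e_n\ell^T,\qquad w=T^THe_n.$$

Then $Te_n=0$ and

$$H=T^THT+(w\ell^T+\ell w^T)+H_{nn}\ell\ell^T.$$

We have $\pm(w\ell^T+\ell w^T)\preceq|a|\ell\ell^T+ww^T/|a|$. On $E'$ we also have $\|H\|\le C|a|$ and $\|\nabla u\|\le\sqrt n\,|a|$. Hence

$$|H|_\sigma\le C\Lambda_\sigma(\nabla u)+|T^THT|_\sigma+|ww^T/a|_\sigma\quad\text{on }E'.\tag{11}$$

Lemma 3 bounds the integral of the first term. For the other two, put $Z=I_l-a^{-1}(\partial_nU)e_1^T$, so that $DU\,T=Z\,DU$. Then

$$T^THT=(T^TBZ)\,DU,\qquad ww^T/a=\big(a^{-1}w\,e_n^TBZ\big)\,DU.$$

Both matrices are symmetric and annihilate $e_n$ throughout $V$. The factors in front of $DU$ are rational of bounded size, and their norms are at most $C$ on $E'$. Lemma 2, with a larger $k$, bounds the remaining integrals in (11). This completes the induction. □

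## 3 DC decompositions of optimal order

### 3.1 Upper bounds

In this subsection, $R:\mathbb R^N\to\mathbb R$ and $G:\mathbb R^N\to\mathbb R^n$ are polynomial of degree at most $d$, and $\tau>0$.

**Proposition 1** *Let $\Omega\subset\mathbb R^N$ be a nonempty open set whose boundary lies in the zero set of a nonzero polynomial $P$ of degree at most $d$. If*

$$f(x)=\inf_{z\in\Omega}\{R(z)+\tau\|G(z)-x\|\}$$

*is finite, then $\kappa(f)\le C(n,N)\,\tau d^N$.*

*Proof* Dividing by $\tau$, we may assume that $\tau=1$. For $\varepsilon>0$ and $a\in\mathbb R^N$ with $\|a\|\le1$, put

$$\Psi(x,z)=R(z)+s+\varepsilon\big(\|z-a\|^2+P(z)^{-2}\big),\qquad s=\sqrt{\|x-G(z)\|^2+\varepsilon^2},$$

$$f_\varepsilon(x)=\min\{\Psi(x,z):\ z\in\Omega,\ P(z)\ne0\}.$$

The minimum is attained. Indeed, $R+s\ge f(x)$ on $\Omega$, so a minimizing sequence is bounded and keeps $|P|$ away from zero.

The function $f_\varepsilon$ is $1$-Lipschitz, and $f_\varepsilon-\|\cdot\|^2/(2\varepsilon)$ is concave. Since $\{P\ne0\}$ is dense, $f_\varepsilon\to f$ locally uniformly as $\varepsilon\to0$, however $a$ is chosen.

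The equation $\nabla_z\Psi=0$ has the form $a=\beta(x,z)$, where $\beta$ is smooth on $\{P\ne0\}$ and $\nabla_z^2\Psi=2\varepsilon D_z\beta$. Apply Sard's theorem to $(x,z)\mapsto(x,\beta(x,z))$, and then Fubini's theorem. We can thus choose $a$ so that, for almost every $x$, all critical points of $\Psi(x,\cdot)$ are nondegenerate.

Now regard $s$ as an unknown and consider the equations

$$s^2=\|x-G\|^2+\varepsilon^2,\qquad sP^3\Big(\nabla R-\frac{DG^T(x-G)}s+2\varepsilon(z-a)-\frac{2\varepsilon\nabla P}{P^3}\Big)=0,$$

in which the derivatives are taken in $z$. Their solutions with $P\ne0$ and invertible Jacobian in $(z,s)$ form a sheet space $V$, whose size is bounded in terms of $N$.

On every sheet, for either sign of $s$, the gradient of $\Psi$ is $U=(x-G(z))/s$. Hence $DU$ is symmetric and $\|U\|\le1$.

By Alexandrov's theorem, $f_\varepsilon$ has a second-order expansion almost everywhere. Its distributional Hessian is the sum of the resulting matrix field $\nabla^2f_\varepsilon$ and a negative semidefinite singular measure [5, Sects. 6.3–6.4].

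For almost every $x$, a minimizer gives a point of $V$. On the sheet through that point, $\Psi\ge f_\varepsilon$ near $x$, with equality at $x$. Therefore $\nabla^2f_\varepsilon(x)\preceq DU$ there. Theorem 1 now gives, for all test fields $\sigma_1,\sigma_2$,

$$\int f_\varepsilon\,\mathcal D\sigma_1\,dx\le\int\langle\sigma_1,\nabla^2f_\varepsilon\rangle\,dx\le\int_V|DU|_{\sigma_1+\sigma_2}\le Cd^N[\sigma_1+\sigma_2].$$

Let $\varepsilon\to0$ and apply Lemma 1. □

**Theorem 2** *Let $S\subset\mathbb R^N$ be of type $(m,d)$, and suppose that*

$$\alpha_\tau(x)=\inf_{z\in S}\{R(z)+\tau\|G(z)-x\|\}$$

*is finite. Then $\kappa(\alpha_\tau)\le C(n,N)\,\tau(md)^N$. In particular, every set $S\subset\mathbb R^n$ of type $(m,d)$ satisfies*

$$\kappa(d(\cdot,S))\le C(n)\,(md)^n.$$

*Proof* Take $j\ge1$ so large that $S$ meets the closed ball $B(0,j)$, and put

$$\Omega_{j,\varepsilon}=\{\|z\|<j+\varepsilon\}\cap\bigcup_{I\in\mathcal I}\{q_i<\varepsilon\ \ (i\in I)\}.$$

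The boundary of this set lies in the zero set of $(\|z\|^2-(j+\varepsilon)^2)\prod_i(q_i-\varepsilon)$. For small $\varepsilon>0$, this polynomial is nonzero and has degree at most $3md$. So Proposition 1 applies, with $3md$ in place of $d$.

As $\varepsilon\to0$, compactness shows that the infimum over $\Omega_{j,\varepsilon}$ tends to the infimum over $S\cap B(0,j)$. As $j\to\infty$, the latter tends to $\alpha_\tau(x)$. Now use (1) twice.

For the last assertion, take $N=n$, $R=0$, $G(z)=z$ and $\tau=1$. □

**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz, with $L>0$. Suppose that $P(x,f(x))\equiv0$ for a nonzero polynomial $P$ of degree at most $d$. Then*

$$\kappa(f)\le C(n)\,L\,d^{n+1}.$$

*Proof* The boundary of $\Omega=\{(z,t)\in\mathbb R^{n+1}:t>f(z)\}$ lies in $\{P=0\}$, and

$$f(x)=\inf_{(z,t)\in\Omega}\{t+L\|z-x\|\}.$$

Apply Proposition 1 with $N=n+1$. □

Every semialgebraic function satisfies such a polynomial equation. So Theorem 3 covers all Lipschitz semialgebraic functions on $\mathbb R^n$.

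### 3.2 Lower bounds

The examples place many conical points close to a line.

**Lemma 4** *Let $x^1,\dots,x^k\in\mathbb R^n$ be distinct points such that the unit vectors $v_j=(x^{j+1}-x^j)/\|x^{j+1}-x^j\|$ satisfy $\|v_j-e_1\|\le1/k$. Suppose that, for some $r>0$ and some vectors $a_j$,*

$$f(x)\ge f(x^j)+\langle a_j,x-x^j\rangle+(r-o(1))\|x-x^j\|\quad\text{as }x\to x^j.$$

*If $f=g-h$ with $g,h:\mathbb R^n\to\mathbb R$ convex, then $\operatorname{Lip}g\ge rk/2$.*

*Proof* We may assume that $L=\operatorname{Lip}g$ is finite. Choose $c_j\in a_j+\partial h(x^j)$. The hypothesis gives $B(c_j,r)\subset\partial g(x^j)$, so $\|c_j\|\le L-r$.

Monotonicity of $\partial g$, applied to $c_j+rv_j$ and $c_{j+1}-rv_j$, gives $\langle c_{j+1}-c_j,v_j\rangle\ge2r$. Hence

$$\langle c_{j+1}-c_j,e_1\rangle\ge2r-2L/k.$$

Summing over $j<k$, we find $2(L-r)\ge2r(k-1)-2L$, which is the assertion. □

**Theorem 4** *Let $n,m\ge1$ and $d\ge2$. There is a finite set $S\subset\mathbb R^n$ of type $(m,d)$, defined without disjunctions, with the following property. If $g,h:\mathbb R^n\to\mathbb R$ are convex, $g-h$ vanishes on $S$, and $g-h\ge d(\cdot,S)$, then*

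$$\operatorname{Lip}g\ge\frac12\Big(\frac{md}{9n}\Big)^n.$$

*Proof* Put $\nu=\lfloor d/2\rfloor\ge d/3$. If $m<2n$, use the single constraint

$$\sum_{i=1}^n\prod_{j=1}^\nu(x_i-j)^2\le0,$$

which has $\nu^n$ solutions. If $m\ge2n$, put $b=\lfloor m/n\rfloor-1\ge m/(3n)$ and use the constraints

$$x_i(x_i-b\nu)\le0,\qquad\prod_{j=(s-1)\nu+1}^{s\nu}(x_i-j+1)(x_i-j)\ge0\qquad(1\le i\le n,\ 1\le s\le b).$$

There are at most $m$ of them, and their solution set is $\{0,1,\dots,b\nu\}^n$. In both cases we obtain a finite set of type $(m,d)$ with $k\ge(md/(9n))^n$ points.

Rotate this set so that its points have distinct first coordinates. Then contract the other coordinates until the direction hypothesis of Lemma 4 holds. Invertible linear maps preserve the type. Lemma 4, with $r=1$ and $a_j=0$, gives the result. □

**Remark 1** The general bound in Theorem 2 is also sharp for all $n,N$ and $d\ge2$. Take the above set in $\mathbb R^N$, let $R=0$, and let $G$ be a linear map into $\mathbb Re_1$ that is injective on $S$. Then $\alpha_\tau=\tau\,d(\cdot,G(S))$, and Lemma 4 gives $\kappa(\alpha_\tau)\ge\frac\tau2(md/(9N))^N$.

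**Theorem 5** *For each $n\ge1$ there is $c(n)>0$ such that, for every $d\ge1$, some $1$-Lipschitz function satisfying the hypothesis of Theorem 3 has $\kappa(f)\ge c(n)\,d^{n+1}$.*

*Proof* For bounded $d$, the function $f(x)=x_1$ suffices. It is therefore enough to construct, for each integer $\nu\ge2$, a $3$-Lipschitz function with $\kappa(f)\ge\nu^{n+1}/8$ whose graph lies in a hypersurface of degree at most $C(n)\nu$.

Let $T$ be the Chebyshev polynomial of degree $\nu$. Its $i$-th iterate $T^{[i]}$ is the Chebyshev polynomial of degree $\nu^i$. Put $k=\nu^{n+1}$, and let $t_1<\dots<t_k$ be the zeros of $T^{[n+1]}$, which lie in $(-1,1)$.

Write the points of $\mathbb R^{n+1}$ as $\zeta=(\zeta_0,\dots,\zeta_n)=(x,y)$, with $y=\zeta_n$. For $\eta_0=1$ and $\eta_1,\dots,\eta_n>0$, put

$$\gamma(t)=\big(t,\eta_1T^{[1]}(t),\dots,\eta_nT^{[n]}(t)\big),\qquad\zeta^j=(x^j,y^j)=\gamma(t_j).$$

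These points are exactly the common zeros of

$$\phi_i=\zeta_i/\eta_i-T(\zeta_{i-1}/\eta_{i-1})\quad(1\le i\le n),\qquad\phi_{n+1}=T(\zeta_n/\eta_n).$$

Choose $\eta_1,\dots,\eta_{n-1}$ so small that $\|x^j\|\le2$ and the direction hypothesis of Lemma 4 holds. Then choose $\eta_n$ so small that

$$f_0(x)=\eta_nT(\zeta_{n-1}/\eta_{n-1})$$

is $1$-Lipschitz and satisfies $|f_0|\le1$ on $B(0,4)$. Note that $y^j=f_0(x^j)$.

With $\theta(x)=\max(4-\|x\|,0)$, put $f_1=\max(-\theta,\min(f_0,\theta))$. This function is $1$-Lipschitz on $\mathbb R^n$ and equals $f_0$ on $B(0,3)$.

The monomials in $\zeta$ with all exponents below $\nu$ restrict on $\gamma$ to polynomials of degrees $0,1,\dots,k-1$. So there are polynomials $\lambda_j$ of degree at most $(n+1)\nu$ with $\lambda_j(\zeta^i)=\delta_{ij}$. Set

$$\Theta(\zeta)=\sum_{j=1}^k\lambda_j(\zeta)^4\|\zeta-\zeta^j\|^2+\sum_{i=1}^{n+1}\phi_i(\zeta)^4.$$

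This polynomial is coercive, since bounds on the $\phi_i$ bound $\zeta_n,\dots,\zeta_0$ in turn. It vanishes only at the points $\zeta^j$, and near each of them

$$\Theta=\|\zeta-\zeta^j\|^2+O(\|\zeta-\zeta^j\|^3).$$

Hence $\|\nabla\sqrt\Theta\|\to1$ as $\Theta\downarrow0$. For small $\varepsilon>0$, the function $\beta=\frac14\min(\varepsilon,\sqrt\Theta)$ is therefore $\frac12$-Lipschitz, and $\Theta<\varepsilon^2$ implies $\|x\|<3$.

By the contraction principle, the equation

$$y=f_1(x)+\beta(x,y)$$

defines a $3$-Lipschitz function $y=f(x)$. At each point of its graph, either $16(y-f_0(x))^2=\Theta(x,y)$ or

$$y-\varepsilon/4\in\{f_0(x),\ 0,\ \pm(4-\|x\|)\}.$$

Each alternative implies a nontrivial polynomial equation of degree at most $C(n)\nu$. Their product gives the required hypersurface.

Finally, $f(x^j)=f_0(x^j)$, and $f(x)-f_0(x)\ge(\frac14-o(1))\|x-x^j\|$ as $x\to x^j$. Lemma 4 gives $\kappa(f)\ge k/8$. □

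## 4 Exact penalty in polynomial programming via DC error bounds

Theorem 2 describes every set of type $(m,d)$ by one DC inequality that has a global error bound with exponent one and constant one. We combine this with the classical distance penalty argument ([4], [9, Proposition 4]).

**Theorem 6** (i) *Let $S\subset\mathbb R^n$ be of type $(m,d)$. There are convex functions $g,h$ on $\mathbb R^n$, with Lipschitz constants at most $C(n)(md)^n$, with the following property. For every closed convex set $K\supset S$, every $L$-Lipschitz function $f$ on $K$ and every $\tau>L$, problem $(P)$ has the same optimal value and the same solutions as*

$$\min\{f(x)+\tau g(x)-\tau h(x):\ x\in K\}.\tag{12}$$

*If $f$ is DC on $K$, then (12) is a DC program.*

(ii) *For $d\ge2$, let $S$ be the set of Theorem 4, and let $g,h:\mathbb R^n\to\mathbb R$ be convex with $g=h$ on $S$. Suppose that $(P)$ and (12), with $K=\mathbb R^n$, have the same optimal value for all $\tau>1$ and all objectives $f(x)=\|x-a\|$, $a\in\mathbb R^n$. Then $\operatorname{Lip}g\ge\frac12(md/(9n))^n$.*

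*Proof* (i) By Theorem 2, we can write $d(\cdot,S)=g-h$ with the stated bounds. Let $x\in K\setminus S$, and let $\bar x$ be a nearest point of $S$. Then

$$f(\bar x)\le f(x)+L\,d(x,S)<f(x)+\tau\,d(x,S).$$

Thus, in (12), every point outside $S$ is strictly improved by a point of $S$. The two objectives agree on $S$, which proves the claim.

(ii) Evaluating the objective of (12) at $x=a$ gives $d(a,S)\le\tau(g-h)(a)$. Let $\tau\downarrow1$ and apply Theorem 4. □

**Remark 2** Part (i) covers the mixed 0–1 programs with $k$ convex quadratic constraints treated in [9, Sect. 4.1], where the residual is raised to the power $2^{-k}$. Here the exponent is one, and the quadratic constraints need not be convex. On the other hand, the penalty in [9] is explicit, whereas evaluating $d(\cdot,S)$ is itself an optimization problem.

A uniform error bound also transfers Theorem 2 to the optimal value of the constrained problem.

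**Corollary 1** *Let $S\subset\mathbb R^N$ be of type $(m,d)$, and let $R,G$ be as in Sect. 3.1, with $R$ being $L$-Lipschitz on $S$, $L>0$. Put $S_x=\{z\in S:G(z)=x\}$ and $\alpha(x)=\inf_{S_x}R$. Suppose that $\alpha$ is finite on a nonempty set $Y\subset\mathbb R^n$ and that, for some $\ell>0$,*

$$d(z,S_x)\le\ell\,\|G(z)-x\|\qquad(z\in S,\ x\in Y).$$

*Then $\alpha$ agrees on $Y$ with a difference of two convex functions on $\mathbb R^n$ whose Lipschitz constants are at most $C(n,N)L\ell(md)^N$.*

*Proof* For $x\in Y$ and $z\in S$,

$$\alpha(x)\le R(z)+L\,d(z,S_x)\le R(z)+L\ell\|G(z)-x\|.$$

So $\alpha\le\alpha_{L\ell}$ on $Y$. The reverse inequality follows by restricting $z$ to $S_x$. In particular, $\alpha_{L\ell}$ is finite at one point, and hence everywhere. Apply Theorem 2. □

## 5 Conclusion

In fixed dimension, a set defined by $m$ polynomial inequalities of degree at most $d$ has a DC penalty that is exact for all Lipschitz objectives, with their Lipschitz constant as threshold. For $d\ge2$, the worst-case Lipschitz constant of its convex components has order exactly $(md)^n$. The corresponding order for Lipschitz algebraic functions of degree $d$ is $d^{n+1}$.

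Two questions remain open here. We have not optimized the dependence of the constants on the dimension. The components are also obtained by separation, so the proof gives no procedure for evaluating them, which is what their use in DC algorithms would require.
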